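# METRIC ENTROPY OF CONVEX HULLS IN $L^p$ AND SUPREMUM NORMS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a class of functions bounded by 1 whose $L^2(Q)$ packing numbers are at most $K\varepsilon^{-\lambda}$ for all laws $Q$, and let $s=2\lambda/(2+\lambda)$. By the sharp form of a theorem of Dudley, the convex hull of $\mathscr F$ has $L^2$ entropy $O(\varepsilon^{-s})$. We show that its $L^p$ entropy is at most a constant times $\min(p^{s/2}\varepsilon^{-s},\varepsilon^{-\lambda})$ if $\lambda<2$, and a constant times $p^{s/2}\varepsilon^{-s}+p/\varepsilon$ if $\lambda>2$. The constants depend only on $K$ and $\lambda$. The same bounds hold for the supremum norm on any $e^p\varepsilon^{-s}$ points. For $K$ large enough they are attained, up to such constants, for every $p$ and all small $\varepsilon$. The exact order is also found for classes of sets with $\lambda>2$. The case $\lambda=2$ is only partly settled.

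**0. Introduction.** Let $B$ be a subset of the unit ball of a Hilbert space, with packing numbers $O(\varepsilon^{-\lambda})$. Dudley (1987), Theorem 5.1, proved that its convex hull has entropy $O(\varepsilon^{-t})$ for every $t>s:=2\lambda/(2+\lambda)$. He applied this in all the spaces $L^2(Q)$ at once (his Corollary 5.7), to show that convex hulls of Vapnik–Červonenkis (VC) subgraph classes satisfy Pollard's entropy condition. The value $t=s$ was reached by Ball and Pajor (1990) for sequences, and in general by van der Vaart and Wellner (1996), Theorem 2.6.9, and Carl (1997). This order cannot be lowered. For other rates and for spaces of nontrivial type, see Carl, Kyrezi and Pajor (1999), Gao (2001) and Carl, Hinrichs and Rudolph (2014).

Here we keep the hypothesis of Dudley's Corollary 5.7 and strengthen the norm in the conclusion. For $\lambda\ne2$ we find the worst-case entropy of the hull in every $L^p$ norm and every empirical supremum norm, with the right joint dependence on the parameters. The case $p=2$ contains the Hilbert space theorem with $t=s$ (Section 7).

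The closest earlier results go through the shattering dimension, which is $O(\varepsilon^{-s})$ for the hull [see Mendelson (2001)]. The work of Rudelson and Vershynin (2006) leads to the order $\varepsilon^{-s}$ in $L^p$ for each fixed $p$, so no novelty is claimed for that. For the supremum norm on $N=e^p\varepsilon^{-s}$ points, their inequality (1.4) gives
$$C_\delta\,\varepsilon^{-s}\big(p+\log(1/\varepsilon)\big)p^{\delta},\qquad 0<\delta<1 .$$
Høgsgaard and Larsen (2025) apply that inequality to convex hulls, and Aiyer et al. (2026) study the dependence on $N$ for general classes at a fixed scale. For sets of VC dimension $V$, the approximations of Matoušek, Welzl and Wernisch (1993) give the bound $C(\varepsilon^{-2}\log(1/\varepsilon))^{V/(V+1)}\log N$; see also Alon, Lee and Shraibman (2014). In these bounds $\varepsilon^{-s}$ is multiplied by at least the first power of $p$. We show that the correct power is $s/2<1$, and that the full factor $p$ multiplies only $1/\varepsilon$.

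We use the following notation. Functions are measurable on a space $(X,\mathscr A)$, and $Q(f):=\int f\,dQ$. Let $D^{(p)}(\varepsilon,\mathscr F,Q)$ be the largest number of members of $\mathscr F$ at mutual $L^p(Q)$ distances greater than $\varepsilon$. Its supremum over finitely supported laws is $D^{(p)}(\varepsilon,\mathscr F)$. For $Y\subset X$ put $\|f\|_Y:=\sup_Y|f|$, with packing number $D^{(\infty)}(\varepsilon,\mathscr F,Y)$. The convex hull is $\operatorname{co}(\mathscr F)$. The smallest class which includes the symmetric convex hull and is closed under pointwise limits of sequences is $\mathscr F^{\rm co}$. Let $Lx:=\max(1,\log x)$.

Section 1 states the results, and Section 2 reduces the upper bounds to one estimate on finite sets. That estimate is proved for $\lambda<2$ in Section 3 and for $\lambda>2$ in Sections 4 and 5. Lower bounds are in Section 6, and Section 7 has two notes.

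**1. Statements of results.** Our hypothesis on a nonempty class $\mathscr F$ is that, for some $K<\infty$ and $\lambda>0$,
$$|f|\le1\ \text{ for all } f\in\mathscr F,\qquad D^{(2)}(\varepsilon,\mathscr F)\le K\varepsilon^{-\lambda}\ \text{ for }0<\varepsilon\le1. \tag{1.1}$$
Positive constants $C,c$ depend only on $K$ and $\lambda$ and may change from line to line. Note that $1/s=1/2+1/\lambda$. Put
$$\Psi(\varepsilon,p):=\begin{cases}\min(p^{s/2}\varepsilon^{-s},\ \varepsilon^{-\lambda}),&\lambda<2,\\ p^{s/2}\varepsilon^{-s}+p/\varepsilon,&\lambda>2.\end{cases}$$

(1.2) THEOREM. *Let $\lambda\neq2$, $0<\varepsilon\le1$ and $1\le p<\infty$.*

a) *Under* (1.1), *$\log D^{(p)}(\varepsilon,\mathscr F^{\rm co},Q)\le C\Psi(\varepsilon,p)$ for every law $Q$.*

b) *Under* (1.1), *$\log D^{(\infty)}(\varepsilon,\mathscr F^{\rm co},Y)\le C\Psi(\varepsilon,p)$ whenever $|Y|\le e^p\varepsilon^{-s}$.*

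c) *There are $K_0$ and $\varepsilon_0>0$, depending only on $\lambda$, with the following property. For each $\varepsilon\le\varepsilon_0$ and each $p$, some class on a set $Y$ of at most $e^p\varepsilon^{-s}$ points satisfies* (1.1) *with $K=K_0$ and makes the left sides in* a) *and* b), *with $Q$ uniform on $Y$, at least $c\Psi(\varepsilon,p)$.*

For classes of sets, the first term stops growing at $p=L(1/\varepsilon)$.

(1.3) THEOREM. *Let $\lambda>2$. If only classes of indicators are considered, all three parts of Theorem* 1.2 *hold with $\Psi$ replaced by*
$$\Psi^*(\varepsilon,p):=\min\big(p,L(1/\varepsilon)\big)^{s/2}\varepsilon^{-s}+p/\varepsilon .$$
*Parts* a) *and* b) *also hold with $\Psi^*$, $\lambda=2V$ and $C=C(V)$ for any class of functions $0\le f\le1$ whose subgraphs have VC dimension at most $V$, where $V\ge2$.*

Letting $p\to\infty$ in Theorem 1.2b) gives a bound on the whole space.

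(1.4) COROLLARY. *If* (1.1) *holds with $\lambda<2$, then $\log D^{(\infty)}(\varepsilon,\mathscr F^{\rm co},X)\le C\varepsilon^{-\lambda}$ for $0<\varepsilon\le1$.*

Next, let $\|f\|_{\psi_a}:=\inf\{u>0: Q(\exp|f/u|^a)\le2\}$.

(1.5) COROLLARY. *If* (1.1) *holds with $\lambda>2$, then for every law $Q$ the $\varepsilon$-entropy of $\mathscr F^{\rm co}$ for $\|\cdot\|_{\psi_s}$ is at most $C\varepsilon^{-s}$, $0<\varepsilon\le1$. This fails in general for $\psi_a$ with any $a>s$.*

Dudley (1987), at the end of Section 3, asked whether a convergent entropy integral in the supremum norm makes a class a VC subgraph hull class. Even polynomial packing numbers do not.

(1.6) COROLLARY. *Let $A(j)$ be independent events of probability $1/2$ and $\mathscr F:=\{j^{-1/4}1_{A(j)}\}_{j\ge1}$. Then $D^{(\infty)}(\varepsilon,\mathscr F,X)\le1+\varepsilon^{-4}$, but $\mathscr F$ is not included in $M\mathscr G^{\rm co}$ for any $M<\infty$ and uniformly bounded VC subgraph class $\mathscr G$.*

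**2. The easier reductions.** From now on $Y$ is finite, and $\|\cdot\|_q$ is the $L^q$ norm for the uniform law on $Y$. An *$(n,r)$-cover* is a cover by at most $e^n$ closed balls of radius $r$. For real $n,p\ge1$ define
$$R(n,p):=\begin{cases}\min(p,n)^{1/2}n^{-1/s},&\lambda<2,\\ p^{1/2}n^{-1/s}+p/n,&\lambda>2,\\ \min(p,Ln)^{1/2}n^{-1/s}+p/n,&\lambda>2,\text{ for indicators.}\end{cases}$$

(2.1) PROPOSITION. *If* (1.1) *holds, $\lambda\ne2$ and $|Y|\le ne^p$, then $\mathscr F^{\rm co}$ has a $(Cn,CR(n,p))$-cover for $\|\cdot\|_Y$.*

It will be enough to cover $\operatorname{co}(\mathscr F)$. Indeed, we may adjoin $0$ to $\mathscr F$, and then the symmetric hull lies in $\operatorname{co}(\mathscr F)-\operatorname{co}(\mathscr F)$. A finite union of closed balls is closed under pointwise limits. We first derive the upper bounds of Section 1 from the proposition.

(2.2) LEMMA. *If $p\ge1$ and $|Y|\le ne^p$, the unit ball of $\|\cdot\|_{2p}$ has a $(5n,e)$-cover for $\|\cdot\|_Y$.*

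PROOF [compare Schütt (1984)]. For $g$ in the ball, round $g/e$ toward zero to an integer-valued function $z$. Then $\|g-ez\|_Y\le e$ and $\sum_Y|z|\le\sum_Y|g/e|^{2p}\le ne^{-p}$. The number of such $z$ is at most
$$\exp(pne^{-p})\Big(\sum_{i\in\mathbb Z}e^{-p|i|}\Big)^{|Y|}\le e^n(1+4e^{-p})^{|Y|}\le e^{5n}.\qquad\square$$

(2.3) LEMMA. *Assume* (1.1) *and $\lambda\ne2$. For any law $Q$ and $n,t\ge1$, there is a partition of $\mathscr F^{\rm co}$ into at most $e^{Cn}$ parts such that any $f,g$ in one part satisfy*
$$Q\{|f-g|>CR(n,t)\}\le2e^{-t}.$$

PROOF. Let $C_1$ be the constant in Proposition 2.1. Put $p:=t+\log(2C_1+3)$ and $r:=2C_1R(n,p)\le CR(n,t)$. Call $f$ and $g$ *far* if $Q\{|f-g|>r\}>e^{-t}$.

Suppose that $M:=\lfloor e^{C_1n}\rfloor+1$ functions are mutually far. Let $Y$ consist of $\lceil2e^t\log M\rceil\le ne^p$ independent points with law $Q$. Some pair has $\|f-g\|_Y\le r$ with probability at most $\binom M2M^{-2}<1$. This contradicts Proposition 2.1. So a maximal family of mutually far functions has at most $e^{C_1n}$ members. Assign each function to a member from which it is not far. □

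PROOF OF PARTS a) AND b) OF THEOREMS 1.2 AND 1.3. Let $n:=A\Psi(\varepsilon,p)$, or $A\Psi^*(\varepsilon,p)$ for indicators, with $A\ge1$. Then $n\ge\varepsilon^{-s}$, and $R(n,p)/\varepsilon\to0$ as $A\to\infty$, uniformly in $\varepsilon$ and $p$. For indicators this uses the fact that $(Ln)^{1/2}n^{-1/s}$ decreases in $n$. Thus b) follows from Proposition 2.1.

For a), apply Lemma 2.3 to the pairs $(n/j^2,jp)$, $1\le j\le n^{1/2}$. The common refinement has at most $e^{Cn}$ parts. With $b:=3+2/s$ we have $R(n/j^2,jp)\le j^bR(n,p)$, while $j^bR(n,p)\ge1$ for $j>n^{1/2}$. So within a part,
$$Q\{|f-g|>Cj^bR(n,p)\}\le2e^{-jp}\qquad\text{for all }j\ge1 .$$
The $L^p(Q)$ diameter of a part is therefore at most $CR(n,p)\big(1+2\sum_j(j+1)^be^{-j}\big)$. This is less than $\varepsilon$ if $A$ is large.

In the subgraph case, the indicators of the subgraphs satisfy (1.1) with $\lambda=2V$ and $K=K(V)$ [Haussler (1995)]. Integration over $u\in[0,1]$ is a contraction from $L^p(Q\times du)$ to $L^p(Q)$ which takes the indicator of the subgraph of $f$ to $f$. Since the symmetric convex hull is $L^p(Q)$-dense in $\mathscr F^{\rm co}$, this gives a). For b), use a) with $2p$ and $\varepsilon/6$, and then Lemma 2.2 with $n=\varepsilon^{-s}$. □

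PROOF OF COROLLARY 1.5. Here $1<s<2$. Let $\gamma:=\min(1-s/2,1-1/s)$. For $t=1,2,4,\dots$ with $t\le n$, put $n_t:=n\max(t^{-\gamma},(t/n)^\gamma)\geq1$. Then $\sum n_t\le Cn$ and $R(n_t,t)\le2(t/n)^{1/s}$. Take the common refinement of the partitions for the pairs $(n_t,t)$. It has at most $e^{Cn}$ parts, and within each, $Q\{|f-g|>C(t/n)^{1/s}\}\le2e^{-t}$. The same inequality is trivial for $t>n$. So the parts have $\psi_s$ diameter at most $Cn^{-1/s}$.

For the last assertion consider the indicators of $N$ single points. In a family which is $\delta$-separated in some $L^2(Q)$, all but one of the points have mass greater than $\delta^2/2$. So this class satisfies (1.1) with $K=3$ for all $\lambda\ge2$. For the uniform law its members are at $\psi_a$ distance $(\log(1+N/2))^{-1/a}$, which gives entropy of order $\varepsilon^{-a}$. □

Two more facts will be used in both ranges of $\lambda$. Let $c_0:=2K^{1/\lambda}$. By (1.1), for any law $Q$ on $Y$ and integer $m\ge1$,
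$$D^{(2)}(c_0m^{-1/\lambda},\mathscr F,Q)\le m. \tag{2.4}$$
In particular, every subclass contains a $c_0m^{-1/\lambda}$-net with at most $m$ members.

We shall also apply Maurey's sampling argument [Pisier (1981)] at many scales, as in the Hilbert space proofs cited above. Given $n$, let $j_0:=\lfloor\log_2n\rfloor$, and for $j\ge1$ choose the sample sizes
$$k_j:=\lceil n2^{(2+2/\lambda)i}\rceil\ \text{ if }j=j_0-i\le j_0,\qquad k_j:=\lfloor n/i^3\rfloor\ \text{ if }j=j_0+i>j_0 .$$
We have $\log\binom{m+k}{k}\le k\log(e(1+m/k))$, where the right side increases with $k$, and likewise with $m$ and $k$ exchanged. Hence
$$\sum_{j\ge1}\log\binom{2^j+k_j}{k_j}\le Cn\Big(\sum_{i\ge0}(1+i)2^{-i}+\sum_{i\ge1}i^{-2}\Big)\le Cn. \tag{2.5}$$

**3. Convex hulls for $\lambda<2$.** Two published results are needed.

- If $V$ is a $d$-dimensional space of functions on $Y$, there is a law $Q$ on $Y$ with $\|v\|_Y^2\le d\,Q(v^2)$ for all $v\in V$ [Kiefer and Wolfowitz (1960)].
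- If $\|\cdot\|$ is a seminorm on a Euclidean space and $g$ is a standard Gaussian vector, the Euclidean unit ball has a $(C(E\|g\|/r)^2,r)$-cover for $\|\cdot\|$, for every $r>0$, with $C$ absolute [the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986)].

PROOF OF PROPOSITION 2.1 FOR $\lambda<2$. Since $Y$ is finite, we may replace $\mathscr F$ by a finite $R(n,p)$-net $\mathscr G_J\subset\mathscr F$ for $\|\cdot\|_Y$, where $|\mathscr G_J|\le2^J$. We proceed downward in $j$. Given $\mathscr G_j$ with at most $2^j$ members, let $V_j$ be its span on $Y$. Choose $Q_j$ so that the Hilbert norm $|v|_j:=(2^jQ_j(v^2))^{1/2}$ dominates $\|v\|_Y$ on $V_j$. By (2.4) choose an $L^2(Q_j)$-net $\mathscr G_{j-1}\subset\mathscr G_j$ with at most $2^{j-1}$ members.

Subtract from each member of $\mathscr G_j$ a nearest point of this net, and let $U_j$ be the set of differences. With $\gamma:=1/\lambda-1/2>0$,
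$$|U_j|\le2^j,\qquad |u|_j\le C2^{-j\gamma}\ \ (u\in U_j),\qquad \operatorname{co}(\mathscr G_J)\subset\mathscr G_0+\sum_{j=1}^J\operatorname{co}(U_j).$$
By independent sampling, each point of $\operatorname{co}(U_j)$ differs from an average of $k_j$ members of $U_j$ by some $v_j\in V_j$ with $|v_j|_j\le C2^{-j\gamma}\max(k_j,1)^{-1/2}$. Here an empty average is 0. By (2.5) there are at most $e^{Cn}$ choices for all the averages together. The bound on $|v_j|_j$ is at most $Cn^{-1/\lambda}2^{-3i/2}$ for $j=j_0-i$, and at most $Cn^{-1/\lambda}i^{3/2}2^{-i\gamma}$ for $j=j_0+i$.

Give $\bigoplus_jV_j$ the Hilbert norm $|(v_j)|^2:=\sum_j(1+|j-j_0|)^2|v_j|_j^2$. Then the vector of errors has norm at most $Cn^{-1/\lambda}$. The map $T(v_j):=\sum_jv_j$ satisfies $\|Tz\|_Y\le2|z|$ by the Cauchy–Schwarz inequality. This already gives a $(Cn,Cn^{-1/\lambda})$-cover.

Moreover each $(Tg)(y)$ is normal with variance at most 4, so $E\|Tg\|_{2p}\le Cp^{1/2}$. The image under $T$ of the unit ball thus has a $(Cn,(p/n)^{1/2})$-cover for $\|\cdot\|_{2p}$. Lemma 2.2 now gives a $(Cn,Cp^{1/2}n^{-1/s})$-cover of the hull for $\|\cdot\|_Y$. Take the better of the two covers. □

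**4. Matchings and reweighting.** For $\lambda>2$ the series in Section 3 diverges. We shall instead adapt the nets to the mixing law $\mu$ of the point $\int f\,d\mu(f)$ to be approximated. The main task is to show that $e^{Cn}$ systems of nets serve all $\mu$.

In this section and the next, $\lambda>2$ and $|Y|\le ne^p$. We may assume that $p\le n$ and that $n$ exceeds any given constant, since otherwise one ball suffices in Proposition 2.1. Put
$$\ell:=8\lambda(p+\log n),\qquad\sigma_j^2:=2^{-2j/\lambda}+\ell2^{-j},\qquad\kappa:=1/(4\lambda+1).$$
Then $\log|Y|\le\ell\le16\lambda n$ and $2^{-1/2}\le\sigma_{j+1}/\sigma_j\le2^{-1/\lambda}$.

The first lemma is the argument of Chazelle and Welzl (1989) for low crossing numbers, written for functions.

(4.1) LEMMA. *Any list of $2m$ members of $\mathscr F$, repetitions allowed, can be split into pairs $(f_i,g_i)$ such that $\sum_i(f_i-g_i)^2\le C(m^{1-2/\lambda}+\ell)$ on $Y$.*

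PROOF. Start with weight $w\equiv1$ on $Y$. When $2i$ entries remain, let $Q$ be the law proportional to $w$. By (2.4), two of the entries satisfy $Q((f_i-g_i)^2)\le c_0^2i^{-2/\lambda}$. Remove them and multiply $w$ by $1+(f_i-g_i)^2/4$. The final total weight is at most $|Y|\exp(Cm^{1-2/\lambda})$. Since $1+u\ge2^u$ on $[0,1]$, the final weight of $y$ is at least $2^{\sum_i(f_i-g_i)^2(y)/4}$. □

A law on a finite set is called *positive* if it charges every point.

(4.2) LEMMA. *Let $\nu$ be a positive law on a finite $\mathscr G\subset\mathscr F$. There is a rule attaching to each $f\in\mathscr G$ a random sequence $Z_0,Z_1,\dots$ in $\mathscr G$ with these properties.*

a) *$Z_j\in\mathscr G_j$ and, for $j\geq1$, $Z_j-Z_{j-1}\in U_j$, where $\mathscr G_j$ and $U_j$ do not depend on $f$ and have at most $2^j$ members each.*

b) *If $f$ has law $\nu$, then $E(f-Z_j)^2\le A\sigma_j^2$ on $Y$ for all $j$, where $A=A(K,\lambda)\ge1$.*

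PROOF. For $J$ large, form a list indexed by a set $I_J$ of size $2^J$, in which each $f$ occurs at least $2^{J-1}\nu(f)$ times. Given $I_j$, pair its entries by Lemma 4.1. Keep one index from each pair, as the parent of both, to form $I_{j-1}$.

Given $f$, choose one of its occurrences uniformly, and let $Z_j$ be the function at its ancestor in $I_j$. For $j\ge J$ put $Z_j:=f$. Then a) holds. If $f$ has law $\nu$, each index in $I_j$ is the ancestor with probability at most $2^{1-j}$. So $E(Z_j-Z_{j-1})^2\le C\sigma_j^2$ on $Y$. Minkowski's inequality and the geometric decay of $\sigma_j$ give b). □

Fix such a rule for every $\nu$. Write $E_{\mu,\nu}$ for expectation when $f$ has law $\mu$ and the rule for $\nu$ is used. For $\alpha=1$ or $2$ define
$$\varphi_y(f,g):=|(f(y)-g(y))/2|^\alpha\in[0,1].$$
The next lemma says that the large values of these functions can be detected on a set of points whose size does not depend on $|Y|$.

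(4.3) LEMMA. *Let $\mathscr G\subset\mathscr F$, $|\mathscr G|\le e^d$ and $0<h\le1$. There is $Y_h\subset Y$ with $\log|Y_h|\le Ch^{-4\lambda}d$ such that, for every law $\rho$ on $\mathscr G\times\mathscr G$ and every $y\in Y$,*
$$\rho(\varphi_y)\le\rho(\min(\varphi_y,h))+2\max_{z\in Y_h}\rho(\varphi_z).$$

PROOF. Let $\rho'$ be any law on $\mathscr G\times\mathscr G$, and $\rho'_k$ the empirical law of $k$ independent pairs $(f_i,g_i)$ drawn from it. We claim that
$$E\max_y|\rho'_k(\varphi_y)-\rho'(\varphi_y)|\le Ck^{-1/(4\lambda)}. \tag{4.4}$$
By symmetrization it suffices to bound $E\max_y|k^{-1}\sum_i\epsilon_i\varphi_y(f_i,g_i)|$ for fixed pairs and independent signs $\epsilon_i$. Let $y(\epsilon)$ attain the maximum, and let $Q$ be its law. Replace each $f_i$ and $g_i$ by a nearest point of an $L^2(Q)$-net of size at most $m$ given by (2.4). Since $\varphi_y$ is 1-Lipschitz in each of $f(y)$ and $g(y)$, the expected value at $y(\epsilon)$ changes by at most $2c_0m^{-1/\lambda}$. The indices now fall into at most $m^2$ groups of identical pairs. So the new expectation is at most
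$$k^{-1}\sum_{\text{groups }G}E\Big|\sum_{i\in G}\epsilon_i\Big|\le mk^{-1/2}.$$
Taking $m=\lceil k^{1/4}\rceil$ proves (4.4).

Choose $k\le Ch^{-4\lambda}$ so that the right side of (4.4) is at most $h/4$. For each $k$-tuple of pairs select one $z\in Y$ which maximizes $\sum_i\varphi_z(f_i,g_i)$. These points form $Y_h$, and $|Y_h|\le e^{2dk}$.

Given $\rho$ and $y$, let $S:=\{\varphi_y>h\}$. We may assume $\rho(S)>0$, and put $\rho':=\rho(\cdot\mid S)$. By (4.4), some $k$-tuple approximates all the numbers $\rho'(\varphi_x)$, $x\in Y$, within $h/4$. The corresponding $z$ satisfies $\rho'(\varphi_z)\ge\rho'(\varphi_y)-h/2\ge\rho'(\varphi_y)/2$. Hence $\rho(\varphi_y1_S)\le2\rho(\varphi_z)$. □

We now describe a suitable $\nu$ by a short list of violated tests, with relative entropy measuring progress. This device is familiar from multiplicative weights, as in Hardt and Rothblum (2010). The additional point is that Lemma 4.3 provides two kinds of steps: those which make large progress, and those which have a short description.

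(4.5) LEMMA. *Let $\mathscr G\subset\mathscr F$, $|\mathscr G|\le e^d$, $1\le d\le\ell$ and $\beta\ge8$. Let $\mathscr J$ be a set of at most $e^d$ indices, and let $\tau_j\ge\tau>0$ for $j\in\mathscr J$. Suppose that*
$$E_{\nu,\nu}\varphi_y(f,Z_j)\le\tau_j/(4\beta)$$
*for all positive $\nu$, all $y\in Y$ and all $j\in\mathscr J$. Then there is a set $\mathscr N$ of positive laws with*
$$\log|\mathscr N|\le\frac{C\ell^{1-\kappa}d^{1+\kappa}}{\tau\log\beta}$$
*such that for every law $\mu$ on $\mathscr G$, some $\nu\in\mathscr N$ satisfies $E_{\mu,\nu}\varphi_y(f,Z_j)\le\tau_j$ for all $y\in Y$ and $j\in\mathscr J$.*

PROOF. Let $h:=(d/\ell)^\kappa$, so that $h\ell=h^{-4\lambda}d=\ell^{1-\kappa}d^\kappa$. Fix $\mu$ and start with $\nu$ uniform. Suppose the conclusion fails at $(y,j)$. By Lemma 4.3, applied to the law of $(f,Z_j)$, one of the following choices satisfies $\mu(\psi)>a$:

(I) $\psi(f):=E[\min(\varphi_y(f,Z_j)/h,1)\mid f]$ and $a:=\tau_j/(2h)$;

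(II) $\psi(f):=E[\varphi_z(f,Z_j)\mid f]$ for some $z\in Y_h$, and $a:=\tau_j/4$.

In either case $0\le\psi\le1$ and $\nu(\psi)\le a/\beta$. Replace $\nu$ by the law proportional to $(1+\beta\psi)\nu$, and repeat.

The relative entropy $\sum_f\mu(f)\log(\mu(f)/\nu(f))$ is nonnegative and is initially at most $d$. By concavity of the logarithm, a step lowers it by
$$\mu(\log(1+\beta\psi))-\log(1+\beta\nu(\psi))\ge a\log(1+\beta)-a\ge\tfrac12a\log\beta .$$
So the procedure stops, after at most $m_1:=\lfloor4hd/(\tau\log\beta)\rfloor$ steps of kind (I) and $m_2:=\lfloor8d/(\tau\log\beta)\rfloor$ of kind (II).

Let $\mathscr N$ be the set of final laws as $\mu$ varies. Given the current $\nu$, a step depends on $\mu$ only through its kind, its index $j$ and its point. There are at most $e^{2\ell}$ choices for a step of kind (I), at most $\exp(Ch^{-4\lambda}d)$ for one of kind (II), and at most $4^{m_1+m_2}$ strings of kinds. Thus $\log|\mathscr N|\le C(m_1\ell+m_2h^{-4\lambda}d)$, which gives the stated bound. □

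**5. Convex hulls for $\lambda>2$.** We first reduce to polynomially many generators.

(5.1) PROPOSITION. *There are at most $e^{Cn}$ subclasses $\mathscr G\subset\mathscr F$, each with at most $n^{8\lambda}$ members, such that every point of $\operatorname{co}(\mathscr F)$ is within $C\ell/n$ of one of the sets $\operatorname{co}(\mathscr G)$ for $\|\cdot\|_Y$.*

PROOF. Since $\|\cdot\|_Y\le|Y|^{1/2}\|\cdot\|_2$, the class $\mathscr F$ contains a $1/n$-net for $\|\cdot\|_Y$ with at most $K(n|Y|^{1/2})^\lambda\le e^\ell$ members.

Now suppose $|\mathscr G|\le e^d$, where $8\lambda\log n\le d\le\ell$. Choose $j$ with $e^{d/2}/2<2^j\le e^{d/2}$, so that $\sigma_j^2\le4\ell e^{-d/\lambda}$. In Lemma 4.5 take
$$\alpha=1,\qquad\mathscr J=\{j\},\qquad\beta=e^{d/(4\lambda)}\ge n^2,\qquad\tau_j=\tau=\frac\ell n\Big(\frac d\ell\Big)^{\kappa/2}\ge\frac1n .$$
Its hypothesis holds for large $n$, because Lemma 4.2 gives
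$$E_{\nu,\nu}\varphi_y(f,Z_j)\le(A\ell)^{1/2}\beta^{-2}\le1/(4n\beta).$$
We obtain $\log|\mathscr N|\le Cn(d/\ell)^{\kappa/2}$. For each $\mu$, some $\nu\in\mathscr N$ has $\|\int f\,d\mu-E_{\mu,\nu}Z_j\|_Y\le2\tau$. Here $E_{\mu,\nu}Z_j$ lies in the convex hull of the set $\mathscr G_j$ belonging to $\nu$, which has at most $e^{d/2}$ members.

Start from the net, and apply this step to every class obtained, for $d=\ell,\ell/2,\ell/4,\dots$, until $d<8\lambda\log n$. The factors $(d/\ell)^{\kappa/2}$ have bounded sum. So the errors add up to at most $C\ell/n$, and the logarithms of the numbers of choices to at most $Cn$. □

We also need a form of Maurey's lemma in which only second moments occur.

(5.2) LEMMA. *Let $U$ be a set of at most $m$ functions on $Y$, and let $\sigma>0$, $q\ge2$, and $k\geq0$ an integer. The set of all means $EW$, where $W$ is a random element of $U$ with $EW^2\le\sigma^2$ on $Y$, can be covered by $\binom{m+k}k$ balls of radius $C\sigma(q/\max(k,1))^{1/2}$ for $\|\cdot\|_q$.*

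PROOF. For $k=0$ use the center 0. Otherwise let $b:=\sigma(k/q)^{1/2}$ and $W':=W1_{\{|W|\le b\}}$, pointwise on $Y$. Then $|EW-EW'|\le\sigma^2/b=\sigma(q/k)^{1/2}$. Let $\overline W$ be the average of $k$ independent copies of $W'$. Integrating Bernstein's inequality gives, for each $y$,
$$\big(E|\overline W(y)-EW'(y)|^q\big)^{1/q}\le C\big(\sigma(q/k)^{1/2}+bq/k\big)\le C\sigma(q/k)^{1/2}.$$
Average the $q$th powers over $Y$. Some value of $\overline W$ is then within the required distance of $EW$. It is determined by a multiset of $k$ members of $U$, and there are at most $\binom{m+k}{k}$ of these. □

PROOF OF PROPOSITION 2.1 FOR $\lambda>2$. Since $s>1$, we have $\ell/n\le C(p/n+n^{-1/s})$. By Proposition 5.1 it is enough to cover $\operatorname{co}(\mathscr G)$ when $|\mathscr G|\le e^d$ and $d:=8\lambda\log n$. Put
$$\sigma^2:=n^{-2/\lambda}+\ell/n,\qquad\eta:=\kappa(1-2/\lambda)/2,\qquad J:=\lfloor(1+\eta)\log_2n\rfloor .$$
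Apply Lemma 4.5 with $\alpha=2$, $\beta=8$, $\mathscr J=\{0,\dots,J\}$, $\tau_j=8A\sigma_j^2$ and $\tau=\tau_J$. Its hypothesis is Lemma 4.2b). A sum dominates any weighted geometric mean of its terms, so
$$\tau\ge n^{-\eta}\sigma^2\ge n^{-\eta}(n^{-2/\lambda})^\kappa(\ell/n)^{1-\kappa}=\ell^{1-\kappa}n^{\eta-1}.$$
Hence $\log|\mathscr N|\le Cn^{1-\eta}(\log n)^2\le Cn$.

Fix $\nu\in\mathscr N$, and consider the laws $\mu$ which it serves. With $E=E_{\mu,\nu}$,
$$\int f\,d\mu=Z_0+\sum_{j=1}^JE(Z_j-Z_{j-1})+E(f-Z_J).$$
Here $Z_0$ is a fixed function, $E(Z_j-Z_{j-1})^2\le C\sigma_j^2$, and $E(f-Z_J)^2\le C\sigma_J^2$ on $Y$.

Apply Lemma 5.2 with $q=2p$ to the $j$th term of the sum, with $m=2^j$ and $k=k_j$. By (2.5) there are at most $e^{Cn}$ combinations of centers. The radii, divided by $\sigma(p/n)^{1/2}$, are at most $C2^{-i/2}$ for $j=j_0-i$ and $Ci^{3/2}2^{-i/\lambda}$ for $j=j_0+i$.

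For the last term use $m=|\mathscr G|^2$ and $k=\lceil n/d\rceil$. There are at most $(m+1)^k\le e^{Cn}$ centers. The radius, divided by $\sigma(p/n)^{1/2}$, is at most $Cn^{-\eta/\lambda}(\log n)^{1/2}\le C$.

Add the radii and let $\nu$ range over $\mathscr N$. This gives a $(Cn,C\sigma(p/n)^{1/2})$-cover of $\operatorname{co}(\mathscr G)$ for $\|\cdot\|_{2p}$, and so, by Lemma 2.2, for $\|\cdot\|_Y$. Finally $\sigma^2\le C(n^{-2/\lambda}+p/n)$, whence
$$\sigma(p/n)^{1/2}\le C(p^{1/2}n^{-1/s}+p/n).$$

Suppose now that $\mathscr F$ consists of indicators. By (1.1) it has at most $K(2u^{1/2})^\lambda$ traces on any $u$ points, so its VC dimension is at most $C$. The dual class then also has bounded VC dimension [Assouad (1983)]. By Sauer's lemma, each $\mathscr G$ in Proposition 5.1 cuts $Y$ into at most $n^C$ atoms. Keeping one point from each atom does not change distances in $\operatorname{co}(\mathscr G)$. So the bound just proved applies to $\mathscr G$ with $\min(p,CLn)$ in place of $p$. □

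**6. Sharpness of the bounds.** As $\|\cdot\|_p\le\|\cdot\|_Y$, only lower bounds for $\|\cdot\|_p$ are needed.

(6.1) LEMMA. *There are absolute constants $C_2,c_2>0$ with the following property. Let $k$ be an integer, $0<\theta\le1/2$, $1\le t\le k\theta$ and $|Y|=\lceil C_2ke^{t/2}\rceil$. Let $\xi_j(y)$, $j\le k$, $y\in Y$, be independent Bernoulli variables with mean $\theta$. With probability at least $3/4$, the symmetric convex hull of $\xi_1,\dots,\xi_k$ contains at least $e^{k/8}$ functions at mutual $\|\cdot\|_t$ distances at least $c_2(\theta t/k)^{1/2}$.*

PROOF. Constants in this proof are absolute. By a greedy choice and Hoeffding's inequality, there are at least $e^{k/8}$ vectors $a\in\{-1,1\}^k$ at mutual Hamming distances at least $k/4$. Consider the functions $k^{-1}\sum_ja_j\xi_j$. At a given point, two of them differ by $2T/k$, where $T=\sum_{j\in S}\pm\xi_j$ and $|S|\ge k/4$.

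If $T'$ is an independent copy, then $T-T'$ is a sum of $B$ independent signs, with $B$ binomial and $EB\ge k\theta/4\ge1/4$. By the Paley–Zygmund inequality, $B\ge k\theta/8$ with probability at least $1/20$. On that event, divide the signs into $m:=\lceil t/8\rceil\le B$ blocks of size at least $B/(2m)$. By the same inequality, a block sum is at least half the square root of the block size with probability at least $3/32$. The blocks are independent, and $(3/32)^m\ge ce^{-t/2}$. It follows that
$$\Pr\{|T|\ge c(k\theta t)^{1/2}\}\ge ce^{-t/2}.$$
If $C_2$ is large, Chernoff's bound shows that this event occurs at a fraction at least $ce^{-t/2}/2$ of the points of $Y$, except with probability $4^{-k-1}$. There are at most $4^k$ pairs, and the lemma follows. □

PROOF OF PART c) OF THEOREMS 1.2 AND 1.3. There are three examples.

*The term $p/\varepsilon$, for $\lambda\ge2$.* This example is classical [Schütt (1984)]. Let $Y$ consist of $k:=\lfloor1/(15\varepsilon)\rfloor$ blocks of $q:=\lceil4e^p\rceil$ points, so $|Y|\le e^p\varepsilon^{-s}$. Take the indicators of single points, which satisfy (1.1) with $K=3$. A word in $\{1,\dots,q\}^k$ selects one point from each block; form the average of the selected indicators. A greedy choice gives at least $q^k/(2^kq^{k/2})\ge e^{pk/2}$ words at mutual Hamming distances at least $k/2$. Their averages are at $\|\cdot\|_p$ distances at least $q^{-1/p}/k>\varepsilon$.

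*The first term, for functions.* Let $1\le t\le p$ and $k:=\lfloor c_3t^{s/2}\varepsilon^{-s}\rfloor$, with $\varepsilon$ small enough that $k\geq1$. Since $t^{s/2}\le e^{t/2}$, we can fix $c_3$ so small that
$$c_2(t/2)^{1/2}k^{-1/s}>\varepsilon,\qquad\lceil C_2ke^{t/2}\rceil\le e^p\varepsilon^{-s}. \tag{6.2}$$
Take $\theta=1/2$ and $t=\min(p,c_4\varepsilon^{-\lambda})$. As $\lambda(1-s/2)=s$, we have $1\le t\le k/2$ if $c_4$, and then $\varepsilon_0$, are small. The class $\{k^{-1/\lambda}\xi_j\}_{j\le k}$ has diameter at most $k^{-1/\lambda}$, so it satisfies (1.1) with $K=1$. Lemma 6.1 and (6.2) give entropy at least
$$k/8\ge c\min(p^{s/2}\varepsilon^{-s},\varepsilon^{-\lambda}). \tag{6.3}$$
This proves Theorem 1.2c) for $\lambda<2$. For $\lambda>2$ combine it with the first example, noting that $p^{s/2}\varepsilon^{-s}\le p$ when $p\ge\varepsilon^{-\lambda}$.

*The first term, for sets.* The logarithmic factor here has a counterpart in discrepancy theory [Matoušek (1997)]. Let $r:=\lambda/2>1$ and $t:=\min(p,L(1/\varepsilon))$. Take $k$ as above and $\theta:=k^{-1/r}$. For small $\varepsilon$ we have $\theta\le1/2$, $t\le\log k\le k\theta$ and $|Y|\le k^2$. Lemma 6.1 and (6.2) give entropy at least $k/8$ for the hull of the indicators $\xi_j$. It remains to check (1.1).

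Fix $u\le1/\theta$ points and let $i:=\lfloor r\rfloor+1$. The number of sets containing at least $i$ of these points is binomial, with mean at most $k(u\theta)^i=u^r(u\theta)^{i-r}$. Let $M:=\max(e^2,6r/(i-r))$. The probability that this number reaches $Mu^r$ is at most
$$\big(e^{-1}(u\theta)^{i-r}\big)^{Mu^r}\le k^{-3u}.$$
For $u\le\theta^{-1/2}$ the inequality follows from the choice of $M$. For larger $u$ it follows from $u^{r-1}\ge3\log k$, valid for large $k$. There are at most $k^{2u}$ choices of the points, so all these events together have probability at most $2/k$.

Outside them, there are at most $(M+2^r)u^r$ traces on any $u$ points. This holds also for $u>1/\theta$, since then $k\le u^r$. Haussler's packing lemma, in the form given by Matoušek (1999), Lemma 5.14, says that under such a bound any family with mutual symmetric differences of measure greater than $\delta$ has at most $C(M,r)\delta^{-r}$ members. It extends from uniform to finitely supported laws by repeating points. With $\delta=\varepsilon^2$ this is (1.1). Together with the first example, this proves part c) of Theorem 1.3. □

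PROOF OF COROLLARY 1.6. The functions with $j\ge\varepsilon^{-4}$ are within $\varepsilon$ of one another, which gives the packing bound. The class $\mathscr F^{\rm co}$ contains $k^{-1/4}1_{A(j)}$ for $j\le k$, and every pattern of zeros and ones occurs at some point. So (6.3), with $\lambda=4$ and $s=4/3$, applies to $\mathscr F^{\rm co}$.

Suppose $\mathscr F\subset M\mathscr G^{\rm co}$. By rescaling, the members of $\mathscr G$ take values in $[0,1]$, and their subgraphs have VC dimension at most $V$ for some $V\ge2$. Put $\delta:=1/(V+1)$ and $p:=\varepsilon^{\delta-1}$. Then (6.3) and Theorem 1.3 give
$$c\,\varepsilon^{-2+2\delta/3}\le\log D^{(p)}(\varepsilon,\mathscr F^{\rm co})\le C(M,V)\big(\varepsilon^{-2+2\delta}L(1/\varepsilon)+\varepsilon^{-2+\delta}\big),$$
which is false for small $\varepsilon$. □

**7. Notes on Hilbert space and on $\lambda=2$.** Although (1.1) involves all laws, Theorem 1.2 contains the theorem for a single Hilbert space. We use the sign functions familiar from Grothendieck's inequality. It suffices to treat a finite set $B$ in the unit ball of $\mathbb R^m$, with packing numbers at most $K\varepsilon^{-\lambda}$. Choose $2^{-j}$-nets $B_j\subset B$ of size at most $K2^{j\lambda}$, $j\ge0$, and put $B_{-1}:=\{0\}$. Link each point of $B_j$ to a nearest point of $B_{j-1}$. Each $b\in B$ is then a finite sum of links $u_j$ with $|u_j|\le2^{1-j}$. Put
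$$f_b(x):=\tfrac14\sum_j|u_j|\operatorname{sign}\langle u_j,x\rangle .$$
Points with the same ancestor in $B_j$ give functions uniformly within $2^{-j}$. So $\{f_b\}$ satisfies (1.1) with constant $2^\lambda K$. For the standard Gaussian law $Q$, the map $f\mapsto\int xf(x)\,dQ(x)$ is a contraction from $L^2(Q)$ to $\mathbb R^m$ which takes $f_b$ to $(8\pi)^{-1/2}b$. Thus for $\lambda\ne2$, Theorem 1.2a) with $p=2$ shows that $\operatorname{co}(B)$ has entropy at most $C\varepsilon^{-s}$.

If (1.1) holds with $\lambda=2$, it holds for every larger $\lambda$. Parts a) and b) of Theorem 1.2 then hold with the bound $C(K,t)(p^{t/2}\varepsilon^{-t}+p/\varepsilon)$ for each $1<t<2$. The first example of Section 6 gives the lower bound $cp/\varepsilon$. So the worst-case order is $p/\varepsilon$ in the range $p\ge\varepsilon^{-\delta}$, for each fixed $\delta>0$. We have not determined the dependence on $p$ below that range.
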